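# Debiased Group Lasso for Multiple Compositional Data at Every Computational Budget

Claude

*Autonomous unpublished manuscript*

This paper shows how the sample size needed for group-wise inference in compositional regression falls as more computation is allowed. Suppose that $s$ of $M$ groups of size $m$ are active, and ignore logarithms. Existing theory for the debiased group lasso with unknown design covariance needs $n\gg s^2m^2$. For every $t\le s$ we give a test that runs in time $M^{O(t)}\mathrm{poly}(n,p)$ and needs only $n\gg s^2m/\sqrt{\min(t,m)}$. The errors may be non-Gaussian and heteroscedastic. A lower bound for low-degree polynomials matches this whole curve, logarithms included. A reduction from hypergraphic planted clique shows that, if that problem is hard, no polynomial-time algorithm improves the exponents at $t=1$.

## 1 Rationale for a higher-order correction in compositional regression

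This section explains where the one-step correction loses and states our results. We use the model of Lee and Jung (n.d.),
$$y=Z\beta^*+\epsilon,\qquad \mathbf C^T\beta^*=0. \tag{1}$$
The $p$ covariates are the log-proportions of $r$ compositions, and the columns of $\mathbf C$ are the indicator vectors of these compositions. The matrix $P$ projects orthogonally onto the null space of $\mathbf C^T$, and $Z$ is the $n\times p$ log-design multiplied by $P$. The unconstrained case $P=I_p$ is allowed. The coordinates are partitioned into groups $G_1,\dots,G_M$ of size at most $m$, and $\beta^*$ has at most $s$ nonzero groups. The target is $\beta_J^*$, where $J$ lies in one group and $|J|=d$.

The closest earlier work falls into three lines:

- One-step corrections (Zhang and Zhang, 2014, Javanmard and Montanari, 2014, Shi et al., 2016): The proof of Theorem 2 of Lee and Jung bounds the entries of the $\sqrt n$-scaled remainder by a multiple of $\sigma s\{(m+\log M)\log M/n\}^{1/2}$. Its failure probability carries a factor $e^{Cm}$, so it is informative only for $m=O(\log M)$. For general $m$, Mitra and Zhang (2016) obtain chi-squared inference when $n\gg s^2(m+\log M)^2$. Cai et al. (2022) improve on this under additional sparsity within groups.

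- Corrections using the design covariance (Bellec and Zhang, 2023): Much larger supports are possible for a Gaussian design whose covariance is known. We assume no such knowledge, and no sparsity of the precision matrix.

- Lower bounds (Cai and Guo, 2017, Xie and Huang, 2026): These treat scalar functionals under coordinatewise sparsity. The second paper includes low-degree bounds and a reduction from sparse canonical correlation analysis.

The one-step remainder is a linear image of the group lasso error, which has size $\sqrt{m/n}$ in each active group. Only a $d$-dimensional image of that error matters, and such an image can be detected at size $d^{1/4}/\sqrt n$. We detect and remove these images for $t$ groups at a time. Each removal leaves a smaller remainder of the same form, which we treat recursively.

Several ingredients are borrowed. Thresholding at level $d^{1/4}$ and smallest-first subset selection come from the Gaussian sequence model of Collier and Dalalyan (2019). Trading subset size against time follows the work of Ding et al. (2019) on sparse principal components. We also use iterative thresholding (Blumensath and Davies, 2009), cross-products of independent samples (Chen and Qin, 2010), and the covariance estimator of White (1980).

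### 1.1 Construction of the estimator

The pairs $(z_i,\epsilon_i)$, where $z_i^T$ is a row of $Z$, are i.i.d. and satisfy the following conditions.

- (C1) $\Sigma=\mathbb Ez_iz_i^T$ has the same range as $P$, and its nonzero eigenvalues lie in $[C_{\min},C_{\max}]$. With $\Theta=\Sigma^+$, we have $\|\Theta^{1/2}z_i\|_{\psi_2}\le\phi$.
- (C2) $\mathbb E(e^{x\epsilon_i}\mid z_i)\le e^{\sigma^2x^2/2}$ for all $x$, and $\sigma_i^2:=\mathrm{Var}(\epsilon_i\mid z_i)\ge\sigma^2/\phi^2$.
- (C3) No group contains more than half of the parts of any one composition.

Let $H$ be the $d\times p$ matrix that selects the coordinates in $J$. Condition (C3) gives $HPH^T\succeq I_d/2$.

Fix a search size $t\ge1$, a depth $R\ge1$ and a constant $K\ge1$. Let $\mathcal T$ consist of the nonempty subsets of $[M]=\{1,\dots,M\}$ with at most $t$ elements. Let $\Pi_S$ be the coordinate projection onto the groups in $S$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|A\|_{(t)}=\max_{T\in\mathcal T}\|A\Pi_T\|$, and $\|b\|_{2,1}=\sum_j\|b_{G_j}\|$.

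Split the data into a main sample $(y_0,Z_0)$ of size $n_0$ and two pilot samples $(y_a,Z_a)$, $a=1,2$, of sizes $n_1=n_2\le n/3$. Put
$$L=\log\max(n,p),\qquad \ell=tL,\qquad \gamma_a=K\sqrt{t(m+L)/n_a},\qquad \gamma=\gamma_1 .$$

**Step 1: Scores.** For $a=1,2$, find a matrix $W_a$ depending only on $Z_a$ such that, with $E_a=P-W_aZ_a$,
$$\|\Pi_TW_a\|\le K/\sqrt{n_1},\qquad \|\Pi_TE_a\Pi_{T'}\|\le\gamma\qquad(T,T'\in\mathcal T). \tag{2}$$
Set $u_a=W_ay_a$. Let $W_0$ minimize the Frobenius norm among the $d\times n_0$ matrices $W$ whose columns have norm at most $K\sqrt{d+L}/n_0$ and for which
$$\|W\|\le K/\sqrt{n_0},\qquad \|HP-WZ_0\|_{(t)}\le\gamma_0. \tag{3}$$
Define $V=n_0W_0W_0^T$ and $B=V^{-1/2}(HP-W_0Z_0)$. Let $w_i$ be the columns of $\sqrt{n_0}V^{-1/2}W_0$, so that $\sum_iw_iw_i^T=I_d$. If a program is infeasible or $V$ is singular, the output is arbitrary.

**Step 2: Initial fit.** For $a=1,2$, compute the constrained square-root group lasso (Bunea et al., 2014),
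$$\hat\beta_a\in\operatorname*{argmin}_{\mathbf C^Tb=0}\ \|y_a-Z_ab\|/\sqrt{n_1}+\lambda\|b\|_{2,1},\qquad\lambda=\gamma/\sqrt t .$$
Put $\tilde\sigma=4\phi\|y_1-Z_1\hat\beta_1\|/\sqrt{n_1}$ and
$$\tau(q)=6K\tilde\sigma\sqrt{R/n_1}\,\{(q\ell)^{1/4}+\sqrt\ell\},\qquad\bar\tau=\tau(tm).$$

The next two steps use a selection rule $\mathrm{Sel}(v,e)$. Its inputs are vectors $v_1(T),v_2(T)$ for $T\in\mathcal T$ and a level $e\ge0$. Say that $T$ *passes* if $\langle v_1(T),v_2(T)\rangle>9e^2$. Start from $S=\emptyset$. While some passing set is disjoint from $S$, add to $S$ one such set of smallest cardinality. Return $S$.

**Step 3: Iterated thresholding.** Start from $\tilde\beta_a^{(0)}=\hat\beta_a$ and $e_0=\tilde\sigma$. For $i=1,\dots,\lceil\log_2n\rceil$, set $e_i=\bar\tau+e_{i-1}/2$ and
$$v_a(T)=\Pi_T(u_a+E_a\tilde\beta_a^{(i-1)}),\qquad S_i=\mathrm{Sel}(v,e_i),\qquad\tilde\beta_a^{(i)}=\Pi_{S_i}(u_a+E_a\tilde\beta_a^{(i-1)}).$$
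Call the last iterate $\tilde\beta_a$. The last level $e_i$ is at most $3\bar\tau$.

**Step 4: Recursive debiasing.** Let $\kappa=(tm/d)^{1/(4R)}$ and $\eta_k=3\kappa^k\tau(d)$. For a $d\times p$ matrix $A$, define $F_a^R(A)=A\tilde\beta_a$. For $0\le k<R$, set
$$v_a(T)=A\Pi_Tu_a+F_a^{k+1}(A\Pi_TE_a),\qquad S=\mathrm{Sel}\big(v,\|B\|_{(t)}\gamma^k\eta_k\big).$$
Partition $S$ into $\lceil|S|/t\rceil$ sets $T_i\in\mathcal T$, and let $F_a^k(A)=\sum_iv_a(T_i)$. The two final estimates are
$$\hat\psi_a=W_0y_0+V^{1/2}F_a^0(B),\qquad a=1,2.$$

The procedure does not use $s$, $\sigma$ or $\Sigma$.

### 1.2 Expansion and group-wise inference

For $t\le s$, define
$$n_*=\frac{s^2(m+L)L}{\sqrt{\min(d,tL)}},\qquad \vartheta=\frac{n_*}{n_1}. \tag{4}$$
We take $K$ sufficiently large in terms of $(C_{\min},C_{\max},\phi)$. The constants $c,C,C_0$ depend only on these four quantities and on $R$.

**Theorem 1.** *Assume (C1)–(C3), $t\le s$, and*
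$$n_1\ge C_0\,n_*\,(m/d)^{1/(2R)}. \tag{5}$$
*Let $\delta\in\mathbb R^d$ be any given function of $Z$. Write*
$$\sqrt{n_0}\,V^{-1/2}(\hat\psi_a-\beta_J^*)=\zeta+\Delta_a,\qquad \zeta=\sum_iw_i\epsilon_{0i}.$$
*Then $\Delta_1,\Delta_2$ are functions of $(Z,y_1,y_2)$. With probability at least $1-Ce^{-2L}$,*
$$|\langle\Delta_1,\Delta_2\rangle|\le C\sigma^2\vartheta\sqrt d,\qquad\|\Delta_a\|^2\le C\sigma^2\vartheta d,\qquad|\langle\delta,\Delta_a\rangle|\le C\sigma\sqrt\vartheta\,d^{1/4}\|\delta\| .$$
*On the same event, $cI_d\preceq V\preceq K^2I_d$ and $\operatorname{tr}V\le(1+C\sqrt\vartheta)\operatorname{tr}\Theta_{JJ}$.*

For $d=t=1$, a union bound shows that all $p$ remainders are at most $C\sigma s\{(m+L)L/n_1\}^{1/2}$. With $L$ in place of $\log M$, this is the bound of Lee and Jung, now valid for every $m$ allowed by (5).

To test $\beta_J^*=\psi$, let $r_a=y_0-Z_0\tilde\beta_a$ and
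$$Q(\psi)=n_0(\hat\psi_1-\psi)^TV^{-1}(\hat\psi_2-\psi),\qquad\widehat\Omega=\sum_ir_{1i}r_{2i}\,w_iw_i^T .$$
Let $c_\alpha$ be the $(1-\alpha)$-quantile of $g^T\widehat\Omega g$ given the data, where $g\sim N(0,I_d)$. The set $\{\psi:Q(\psi)\le c_\alpha\}$ is an ellipsoid centered at $(\hat\psi_1+\hat\psi_2)/2$.

**Theorem 2.** *Consider any sequence of models satisfying the assumptions of Theorem 1 with $n_1/n_*\to\infty$, and fix $\alpha\in(0,1)$.*

*(a) $\mathbb P\{Q(\beta_J^*)\le c_\alpha\}\to1-\alpha$.*

*(b) $\mathbb P\{Q(\psi)>c_\alpha\}\to1$ whenever $n\|\beta_J^*-\psi\|^2/(\sigma^2\sqrt d)\to\infty$.*

*(c) If the errors are homoscedastic, the Kolmogorov distance between $d\,Q(\beta_J^*)/\operatorname{tr}\widehat\Omega$ and $\chi_d^2$ tends to zero.*

For a whole group with $d\asymp m$, take $R=1$. Then (5) follows from $n_1/n_*\to\infty$, so the only sample size requirement is $n\gg n_*$. The separation in (b) is that of the classical chi-squared test. One may take $n_1=o(n)$, so that splitting costs no first-order variance. For $d\ll m$, condition (5) loses an arbitrarily small power of $m/d$.

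### 1.3 Limits of computationally bounded tests

The lower bounds use the usual layout of multiple compositional data. There are $m$ compositions with $M$ parts each, and $G_j$ collects the $j$th part of each composition. We take $J\subseteq G_1$. Call a model *regular* if it satisfies (1), its design is Gaussian and satisfies (C1) with eigenvalues in $[1/2,2]$, and its errors are $N(0,\sigma^2)$ and independent of the design. Let $\mathbb P_0$ be the regular model with $\Sigma=P$, $\beta^*=0$ and $\sigma=1$.

**Theorem 3.** *Let $n,M\to\infty$, $d\le m\le n$, and $4\le s\le M^{1/2-\eta}$ for a fixed $\eta>0$. Let $1\le D\le\infty$, and suppose that*
$$n=o\left(\frac{s^2(m+\log M)\log M}{\sqrt{\min(d,D)}}\right).$$
*There is a mixture $\mathbb P_1$ of regular models, on which $n\|\beta_J^*\|^2/(\sigma^2\sqrt d)\to\infty$ uniformly, such that*
$$|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\mathrm{Var}_0f}$$
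*uniformly over polynomials $f(y,Z)$ of degree at most $D$. For $D=\infty$ this holds for every square-integrable statistic.*

If $L\asymp\log M$, this threshold equals $n_*$ up to constants at $D=t\log M$. That is the degree conventionally associated with time $M^{O(t)}$ (Kunisky et al., 2019). When $d\le tL$, the case $D=\infty$ shows that $n_*$ is necessary for all tests.

The association between degree and time is a heuristic, and it has counterexamples (Mao, 2026). We therefore also give a reduction. The *hypergraphic planted clique conjecture* (Luo and Zhang, 2022) concerns the random $h$-uniform hypergraph on $N$ vertices with edge probability $1/2$. It asserts that, for fixed $h\ge3$ and $\eta>0$, no randomized polynomial-time test detects a uniformly planted clique of size $\lfloor N^{1/2-\eta}\rfloor$ with the limit superior of its two summed error probabilities below $1/2$.

**Theorem 4.** *Assume this conjecture. Let $m=\lfloor n^{\alpha_m}\rfloor$, $s=\lfloor n^{\alpha_s}\rfloor$ and $M=\lfloor n^{\alpha_M}\rfloor$, with positive exponents satisfying*
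$$\alpha_m+\alpha_s\le1<\alpha_m+2\alpha_s,\qquad\alpha_M\ge2\alpha_s .$$
*Fix $0<\alpha'<\alpha_m+2\alpha_s-1$. No randomized polynomial-time test has asymptotic level below $1/2$ under $\mathbb P_0$ and power tending to one uniformly over the regular models with $n\|\beta_{G_1}^*\|^2\ge\sigma^2n^{\alpha'}\sqrt m$.*

## 2 Proofs and Technical Details

In the proofs of Theorems 1 and 2 we write $\beta=\beta^*$, and $S^*$ is its set of nonzero groups. Put $\bar s=\lceil s/t\rceil$ and $\rho^2=s^2(m+L)/(tn_1)$. Then $\vartheta=\rho^2\max(\sqrt\ell,\ell/\sqrt d)$, and (5) gives
$$\frac{t(m+L)}{n_a}\le\rho^2\le\vartheta,\qquad\rho^2(\sqrt{d\ell}+\ell)\le2\vartheta\sqrt d,\qquad\bar s\gamma\le2K\rho,\qquad\rho^2\kappa^2\le\frac1{C_0}. \tag{6}$$
Since $\kappa\ge1$, both $\bar s\gamma$ and $\bar s\gamma\kappa$ are as small as we wish once $C_0$ is large. With $\xi_a=W_a\epsilon_a$, model (1) gives
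$$u_a=\beta-E_a\beta+\xi_a. \tag{7}$$

We use three tail bounds, conditionally on $Z$. Let $U$ have rank at most $q$, and let $b$ be a fixed vector. Each of the following fails with probability at most $2e^{-x}$:
$$|b^T\epsilon_a|\le\sigma\|b\|\sqrt{2x},\qquad\|U\epsilon_a\|\le\sigma\|U\|(\sqrt q+\sqrt{2x}),\qquad|\epsilon_1^TU\epsilon_2|\le\sigma^2\|U\|(\sqrt{2qx}+x). \tag{8}$$
The first is Chernoff's bound, and the second follows from Hsu et al. (2012). For the third, (C2) lets us replace $\epsilon_1$ and then $\epsilon_2$ by $N(0,\sigma^2I)$ vectors without decreasing the moment generating function. That function is therefore at most $(1-\theta^2\sigma^4\|U\|^2)^{-q/2}$ at $\theta$, and Chernoff's bound applies again.

### 2.1 On the feasibility of the score programs

**Lemma 1.** *With probability at least $1-Ce^{-2L}$, the programs in Step 1 are feasible, $\|Z_a\|_{(t)}\le C\sqrt{n_a}$ for all $a$, the conclusions of Theorem 1 about $V$ hold, and*
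$$\|B\|_{(t)}\le C\gamma_0,\qquad\bar w:=\max_i\|w_i\|^2\le C(d+L)/n .$$

*Proof.* Let $\widehat\Sigma_a=Z_a^TZ_a/n_a$ and $U,U'\in\{I_p,\Theta\}$. Take $1/4$-nets, of size at most $9^{tm}$, of the unit spheres in the ranges of $\Pi_T$ and $\Pi_{T'}$. Apply Bernstein's inequality to each pair of net points, with failure probability $2e^{-5t(m+L)}$. Since $|\mathcal T|\le M^t$, a union bound gives
$$\max_{T,T'}\|\Pi_TU(\widehat\Sigma_a-\Sigma)U'\Pi_{T'}\|\le C'\sqrt{t(m+L)/n_a},$$
where $C'$ does not depend on $K$. A net of the unit sphere of $\mathbb R^d$ similarly gives $\max_i\|H\Theta z_i\|\le C'\sqrt{d+L}$. The total failure probability is at most $Ce^{-2L}$.

The first display bounds $\|Z_a\|_{(t)}$. Because $\Theta\Sigma=P$, it also shows that $\Theta Z_a^T/n_a$ satisfies (2) and that $H\Theta Z_0^T/n_0$ is feasible for $W_0$. For large $K$, each constraint holds with a factor two to spare.

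Minimality of $W_0$ and $\Theta_{JJ}\succeq I_d/(2C_{\max})$ yield
$$\operatorname{tr}V\le\operatorname{tr}(H\Theta\widehat\Sigma_0\Theta H^T)\le(1+C\rho)\operatorname{tr}\Theta_{JJ}.$$
For a unit vector $x$, (3) and (C3) give $\|x^TW_0Z_0H^T\|\ge1/2-\gamma_0\ge1/4$. Since $\|Z_0H^T\|\le C\sqrt{n_0}$, it follows that $V\succeq cI_d$. The remaining claims now follow from the constraints. □

### 2.2 Proof of Theorem 1

Four more lemmas are needed. We condition on a design satisfying Lemma 1.

**Lemma 2.** *With probability at least $1-Ce^{-2L}$, we have $\sigma\le\tilde\sigma\le12\phi\sigma$, and for each $a=1,2$ there is a partition of $[M]$ into sets $T_i\in\mathcal T$ with $\sum_i\|\Pi_{T_i}(\hat\beta_a-\beta)\|\le\bar s\sigma$.*

*Proof.* Drop the index $a$, and put
$$h=\hat\beta-\beta,\quad x=\frac{\|Zh\|}{\sqrt{n_1}},\quad\varsigma=\frac{\|\epsilon\|}{\sqrt{n_1}},\quad\hat\varsigma=\frac{\|\epsilon-Zh\|}{\sqrt{n_1}},\quad\Gamma=\max_{T\in\mathcal T}\|\Pi_Th\| .$$
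By Bernstein's inequality and (8), with the stated probability $\sigma/(2\phi)\le\varsigma\le2\sigma$ and $\max_j\|Z_{G_j}^T\epsilon\|/n_1\le\lambda\varsigma/2$. Convexity of the norm and optimality of $\hat\beta$ then give
$$-\tfrac\lambda2\|h\|_{2,1}\le\hat\varsigma-\varsigma\le\lambda\big(2\|\Pi_{S^*}h\|_{2,1}-\|h\|_{2,1}\big).$$
Hence $\|h\|_{2,1}\le4\|\Pi_{S^*}h\|_{2,1}\le4\bar s\sqrt t\,\Gamma$ and $\hat\varsigma-\varsigma\le\bar s\gamma\Gamma$.

Sort the groups by decreasing $\|h_{G_j}\|$ and cut them into consecutive blocks $T_i$ of size $t$. Then
$$\sum_i\|\Pi_{T_i}h\|\le\Gamma+\|h\|_{2,1}/\sqrt t\le5\bar s\Gamma .$$
Since $h=Ph=WZh+Eh$, (2) gives $\Gamma\le Kx+5\bar s\gamma\Gamma$, so $\Gamma\le2Kx$. Also,
$$x^2=\hat\varsigma^2-\varsigma^2+2\epsilon^TZh/n_1\le\bar s\gamma\Gamma(2\varsigma+x)+4\bar s\gamma\Gamma\varsigma\le2K\bar s\gamma\,x(6\varsigma+x).$$
Thus $x\le24K\bar s\gamma\varsigma$. For small $\bar s\gamma$ we obtain $|\hat\varsigma-\varsigma|\le x\le\varsigma/2$ and $5\Gamma\le\sigma$, which proves both claims. □

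The next lemma is deterministic. It shows that searching over sets of size $t$ does not inflate the selected model.

**Lemma 3.** *Let $A$ be a matrix with $p$ columns and put $f(T)=\|A\Pi_T\beta\|$. Suppose that*
$$|\langle v_1(T),v_2(T)\rangle-f(T)^2|\le2ef(T)+e^2\qquad(T\in\mathcal T).$$
*Then $S=\mathrm{Sel}(v,e)$ satisfies $\lceil|S|/t\rceil\le49\bar s$, and $f(T)\le5e$ for every $T\in\mathcal T$ disjoint from $S$.*

*Proof.* A passing set has $f>2e$, and every set with $f>5e$ passes. The latter fact proves the second claim.

Let $T_1,T_2,\dots$ be the selected sets, in order. Take 25 consecutive ones, $T_i,\dots,T_{i+24}$, and put $b_k=A\Pi_{T_k\cap S^*}\beta$. Each has $\|b_k\|>2e$. For independent fair bits $\iota_k\in\{0,1\}$,
$$\mathbb E\Big\|\sum_k\iota_kb_k\Big\|^2\ge\frac14\sum_k\|b_k\|^2>25e^2 .$$
So some union $U$ of the sets $T_k\cap S^*$ has $f(U)>5e$. If $|U|<|T_i|$, then $U$ was a smaller passing set available at step $i$, which is impossible. Therefore
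$$|T_i|\le\sum_{k=i}^{i+24}|T_k\cap S^*| .$$
Sum over $i$, and bound each of the last 24 sizes by $t$. This gives $|S|\le25s+24t$. □

The selected sets depend on the noise. To handle this, we express every error through a family of vectors indexed without reference to the selections.

A *root* is a matrix $A_0$ depending only on $Z$, together with a number $q$ such that $\operatorname{rank}(A_0\Pi_T)\le q$ for all $T\in\mathcal T$. We use three roots: $B$ with $q=d$, and $I_p$ and $B'=\operatorname{diag}(\|w_i\|)Z_0$ with $q=tm$.

The root is the *node* of depth 0. The children of a node $A$ are the matrices $A\Pi_TE_a$, for $T\in\mathcal T$ and $a=1,2$. By (2), a node of depth $k$ satisfies
$$\|A\|_{(t)}\le\nu_k:=\|A_0\|_{(t)}\gamma^k .$$
Put $c_k=2^{\max(k-R,0)}$. For each node $A$ of depth $k$ and each $T\in\mathcal T$, we define the following *atoms of type $a$*:

- the vectors $A\Pi_T\beta$ and $A\Pi_T(\hat\beta_a-\beta)$, whose *cost* is $c_k$ times their norm;
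- the noise atom $A\Pi_T\xi_a$, whose cost is $c_k\nu_k\tau(q)$.

For the root $B$, we add $\delta$ as an atom of both types, with depth 0 and cost $\|\delta\|$.

Let $N_a(x)$ be the infimum of $\sum_i|\theta_i|\,\mathrm{cost}(b_i)$ over all finite representations $x=\sum_i\theta_ib_i$ by atoms of type $a$ for the given root. This function is subadditive and absolutely homogeneous.

**Lemma 4.** *With probability at least $1-Ce^{-2L}$, for each of the three roots and all vectors with finite $N_a$,*
$$|\langle x_1,x_2\rangle|\le N_1(x_1)N_2(x_2),\qquad\|x_a\|\le\max\{1,(q/\ell)^{1/4}\}\,N_a(x_a). \tag{9}$$

*Proof.* It suffices to prove (9) for atoms, with costs in place of $N_a$. Consider an atom of type 1 and depth $k$, and an atom of type 2 and depth $k'$. We apply (8) with $x=16R\ell c_kc_{k'}$. Since $k+1\le2Rc_k$, we have $x\ge4\ell(k+k'+2)$.

A noise atom of depth $k$ has the form $U\epsilon_a$, with $\operatorname{rank}U\le q$ and $\|U\|\le K\nu_k/\sqrt{n_1}$. The inner product of two noise atoms is thus at most
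$$16R\,c_kc_{k'}\nu_k\nu_{k'}K^2\sigma^2(\sqrt{q\ell}+\ell)/n_1$$
in absolute value.

Suppose that only the first atom is a noise atom. The second, say $b$, is a function of $(Z,\epsilon_2)$. Conditioning on $\epsilon_2$ bounds the inner product by $6c_kc_{k'}\nu_kK\sigma\sqrt{R\ell/n_1}\,\|b\|$. The opposite case is symmetric. If neither is a noise atom, use the Cauchy–Schwarz inequality. When $\tilde\sigma\ge\sigma$, each of these bounds is at most the product of the two costs.

Taking $k'=0$, the second bound in (8) shows that a noise atom has norm at most $6c_k\nu_kK\sigma\sqrt{R/n_1}(\sqrt q+\sqrt\ell)$. This gives the second inequality of (9).

There are at most $Ce^{2\ell(k+1)}$ atoms of depth $k$. The union bound over all depths therefore costs at most $C\sum_{k,k'\ge0}e^{-2\ell(k+k'+2)}\le Ce^{-2L}$. Finally, intersect with the event of Lemma 2. □

We work on these events from now on. For a node $A$ of depth $k\le R$, we have $N_a(A\Pi_T\beta)\le\|A\Pi_T\beta\|$. Expanding the inner product and using (9) gives the implication
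$$N_a\big(v_a(T)-A\Pi_T\beta\big)\le e\ \text{ for all }a,T\quad\Longrightarrow\quad\text{the hypothesis of Lemma 3 holds.} \tag{10}$$

**Lemma 5.** *For each root, each node $A$ of depth $k$, and each iterate of Step 3,*
$$N_a\big(A(\tilde\beta_a^{(i)}-\beta)\big)\le54\,\bar s\,c_k\nu_k\,e_i .$$

*Proof.* For $i=0$, split $\hat\beta_a-\beta$ along the partition in Lemma 2. Now assume the claim for $i-1$, for all roots and nodes. By (7),
$$A\big(v_a(T)-\Pi_T\beta\big)=A\Pi_T\xi_a+A\Pi_TE_a(\tilde\beta_a^{(i-1)}-\beta).$$
The matrix $A\Pi_TE_a$ is a node of depth $k+1$, and $c_{k+1}\le2c_k$. Hence
$$N_a\big(A(v_a(T)-\Pi_T\beta)\big)\le c_k\nu_k(\bar\tau+108\,\bar s\gamma\,e_{i-1})\le c_k\nu_ke_i. \tag{11}$$
Apply (10) and (11) to the root $A=I_p$. By Lemma 3, $S_i$ splits into at most $49\bar s$ sets $T\in\mathcal T$. Also, $S^*\setminus S_i$ splits into at most $\bar s$ sets $T'\in\mathcal T$, each with $\|\Pi_{T'}\beta\|\le5e_i$. For any root and node,
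$$A(\tilde\beta_a^{(i)}-\beta)=\sum_TA\big(v_a(T)-\Pi_T\beta\big)-\sum_{T'}A\Pi_{T'}\beta .$$
By (11), the first sum contributes at most $49\bar s\,c_k\nu_ke_i$. The second contributes at most $5\bar s\,c_k\nu_ke_i$. □

*Proof of Theorem 1.* Take the root $B$. We show by downward induction on $k\le R$ that every node $A$ of depth $k$ satisfies
$$N_a\big(F_a^k(A)-A\beta\big)\le54\,\bar s\,\nu_k\eta_k. \tag{12}$$
For $k=R$ this follows from Lemma 5, because $c_R=1$ and $\eta_R=3(tm/d)^{1/4}\tau(d)\ge3\bar\tau$.

Let $k<R$ and $A'=A\Pi_TE_a$. By (7), the vectors in Step 4 satisfy
$$v_a(T)-A\Pi_T\beta=A\Pi_T\xi_a+\{F_a^{k+1}(A')-A'\beta\}.$$
The induction hypothesis and (6) give
$$N_a\big(v_a(T)-A\Pi_T\beta\big)\le\nu_k\{\tau(d)+54\,\bar s\gamma\kappa\,\eta_k\}\le\nu_k\eta_k .$$
By (10), Lemma 3 applies with $e=\nu_k\eta_k$, which is the level used in Step 4. So $F_a^k(A)-A\beta$ is a sum of at most $49\bar s$ terms with $N_a\le e$ and at most $\bar s$ terms with $N_a\le5e$. This proves (12).

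Since $W_0y_0=\beta_J-V^{1/2}B\beta+W_0\epsilon_0$, we have $\Delta_a=\sqrt{n_0}\{F_a^0(B)-B\beta\}$. This does not involve $y_0$. By (12) and Lemmas 1 and 2,
$$N_a(\Delta_a)\le C\sqrt{n_0}\,\gamma_0\,\bar s\,\tau(d)\le C\sigma\rho\{(d\ell)^{1/4}+\sqrt\ell\}\le C\sigma\sqrt\vartheta\,d^{1/4}.$$
The three bounds follow from (9), together with $N_a(\delta)\le\|\delta\|$ and $\ell\ge1$. □

### 2.3 Proof of Theorem 2

*Proof.* Rescale so that $\sigma=1$, and write $\epsilon_i$ for the errors of the main sample. Put $\Omega=\sum_i\sigma_i^2w_iw_i^T$. Then $\phi^{-2}I_d\preceq\Omega\preceq I_d$. Note that $\bar w\le C\vartheta\to0$ by Lemma 1 and (6).

*Removing the remainders.* Let $\delta=\sqrt{n_0}V^{-1/2}(\beta_J-\psi)$, so that $Q(\psi)=\langle\zeta+\delta+\Delta_1,\zeta+\delta+\Delta_2\rangle$. Given $Z$ and the pilot data, $\langle\zeta,\Delta_a\rangle$ is centered and has variance at most $\|\Delta_a\|^2$. Theorem 1 therefore yields
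$$Q(\psi)=\|\zeta+\delta\|^2+o_P(\sqrt d+\|\delta\|^2). \tag{13}$$

*Estimating $\Omega$.* We claim that
$$|\operatorname{tr}(\widehat\Omega-\Omega)|+\|\widehat\Omega-\Omega\|_F=o_P(\sqrt d). \tag{14}$$
Let $x_a=Z_0(\beta-\tilde\beta_a)$. Lemma 5 for the root $I_p$ and (9) give $\|\tilde\beta_a-\beta\|\le C\rho$ with probability tending to one. Since $\tilde\beta_a$ is independent of $Z_0$, (C1) then gives
$$\|x_a\|^2=O_P(n\rho^2),\qquad\sum_ix_{1i}^2x_{2i}^2=O_P(n\rho^4).$$
Also, $(d+L)\rho^2\le C\vartheta d$ by (6). Decompose
$$r_{1i}r_{2i}-\sigma_i^2=\{\epsilon_i^2-\sigma_i^2+\epsilon_i(x_{1i}+x_{2i})\}+x_{1i}x_{2i}.$$
Given $Z$ and the pilot data, the terms in braces are independent and centered. Their contribution to either quantity in (14) has conditional second moment at most
$$C\sum_i\|w_i\|^4(1+x_{1i}^2+x_{2i}^2)\le C\bar wd+C\bar w^2(\|x_1\|^2+\|x_2\|^2)=o_P(d).$$
For the last term, $\sum_k\langle w_i,w_k\rangle^2=\|w_i\|^2$ implies
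$$\Big\|\sum_ix_{1i}x_{2i}w_iw_i^T\Big\|_F^2\le\bar w\sum_ix_{1i}^2x_{2i}^2=o_P(d).$$
Its trace equals $\langle B'(\tilde\beta_1-\beta),B'(\tilde\beta_2-\beta)\rangle$, and $\|B'\|_{(t)}^2\le C(d+L)$. By Lemma 5, (9) and $d\le m$, the absolute value of this trace is at most
$$C(d+L)\bar s^2\bar\tau^2\le C(d+L)\rho^2\sqrt{\frac L{m+L}}\le C\rho^2\sqrt{L(d+L)}\le C\vartheta\sqrt d .$$
This proves (14).

*The law of $\|\zeta\|^2$.* Condition on $Z$, and define $f(x)=d^{-1/2}\sum_{i\ne k}\langle w_i,w_k\rangle x_ix_k$. The diagonal part of $\|\zeta\|^2$ has variance at most $C\bar wd$, so
$$(\|\zeta\|^2-\operatorname{tr}\Omega)/\sqrt d=f(\epsilon)+o_P(1).$$
The same holds with independent $N(0,\sigma_i^2)$ errors, in which case $\|\zeta\|^2$ has the law of $g^T\Omega g$.

Replace the errors by these Gaussian variables one at a time. The function $f$ is affine in $x_i$, and at each stage its slope is sub-Gaussian with variance proxy $4\|w_i\|^2/d$. The first two moments of the exchanged variables agree. For a test function with bounded third derivative, Taylor's formula bounds the total change in expectation by a multiple of
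$$\sum_i(\|w_i\|^2/d)^{3/2}\le\sqrt{\bar w/d}\to0 .$$

Carbery and Wright (2001) show that $\mathbb P\{|f_2(g)|\le\eta(\mathbb Ef_2(g)^2)^{1/2}\}\le C\sqrt\eta$ for every nonzero quadratic polynomial $f_2$. As $\mathrm{Var}(g^T\Omega g)\ge cd$, this gives
$$\sup_x\mathbb P\big(|g^T\Omega g-x|\le\eta\sqrt d\mid Z\big)\le C\sqrt\eta. \tag{15}$$
Combining this with (13), the conditional law of $Q(\beta_J)$ is within $o_P(1)$ of that of $g^T\Omega g$ in Kolmogorov distance.

*Conclusion.* By (14), $g^T(\widehat\Omega-\Omega)g$ has second moment $o_P(d)$ given the data. By (15), for each small $\eta>0$ and with probability tending to one, $c_\alpha$ lies between the $(1-\alpha-\eta)$- and $(1-\alpha+\eta)$-quantiles of $g^T\Omega g$. This proves (a), and it shows that $c_\alpha=\operatorname{tr}\Omega+O_P(\sqrt d)$.

Next, $\|\zeta+\delta\|^2=\operatorname{tr}\Omega+\|\delta\|^2+O_P(\sqrt d+\|\delta\|)$ and $\|\delta\|^2\ge n_0\|\beta_J-\psi\|^2/K^2$. With (13), this proves (b).

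In the homoscedastic case, $\Omega$ is a multiple of $I_d$, and $\operatorname{tr}\widehat\Omega/\operatorname{tr}\Omega=1+o_P(d^{-1/2})$ by (14). Part (c) follows from (15). □

### 2.4 Proof of Theorem 3

Both lower bounds remove the constraint by pairing groups. Let $M'=\lfloor M/2\rfloor-1$. Identify $(x_0,\dots,x_{M'})\in(\mathbb R^m)^{M'+1}$ with
$$2^{-1/2}(x_0,-x_0,\dots,x_{M'},-x_{M'}), \tag{16}$$
followed by a zero block if $M$ is odd. This is an isometry into the range of $P$. Every vector in that range is the centered log-ratio transform of $m$ compositions, so the designs below are compositional.

*Proof.* We adapt the device of Cai and Guo (2017), in which the covariance and the coefficients are perturbed together. Put
$$s_0=\lfloor s/2\rfloor-1,\quad q=\min(d,D),\quad\Lambda=\tfrac12\log(M'/s_0^2),\quad x_*=\max(\Lambda,\sqrt{2m\Lambda}),$$
$$b_*^2=\frac{s_0x_*}{4n},\qquad b^2=\min(b_*^2,1/8),\qquad a^2=\min(b^2\sqrt{d/q},1/8).$$
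Draw two independent unit vectors. The vector $w$ lies in block 0 and has i.i.d. entries $\pm d^{-1/2}$ on the coordinates corresponding to $J$. The vector $u$ has i.i.d. entries $\pm(s_0m)^{-1/2}$ on $s_0$ blocks chosen uniformly from $1,\dots,M'$.

Given $(u,w)$, let each observation $(z,y)$ be centered Gaussian with
$$\mathrm{Cov}(z)=P+a(uw^T+wu^T),\qquad\mathrm{Cov}(z,y)=bu,\qquad\mathrm{Var}(y)=1 .$$
This is a regular model with $\beta^*=b(u-aw)/(1-a^2)$ and $\sigma\le1$. It has at most $s$ nonzero groups, and $\|\beta_J^*\|^2\ge a^2b^2/2$. Moreover,
$$\frac{na^2b^2}{\sqrt d}\ge\min\Big\{\frac{nb_*^4}{\sqrt q},\ \frac{nb_*^2}{8\sqrt d},\ \frac n{64\sqrt d}\Big\}\to\infty .$$
Here we used $\Lambda\asymp\log M$, $x_*^2\asymp\Lambda(m+\Lambda)$ and the hypothesis on $n$. Let $\mathbb P_1$ be the resulting mixture.

Let $v=(aw,b)$, and let $\mathsf h_k$ be the orthonormal Hermite polynomials. By Mehler's formula, the likelihood ratio of one observation with respect to $\mathbb P_0$ is
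$$\sum_{k\ge0}\|v\|^k\,\mathsf h_k(u^Tz)\,\mathsf h_k\big((aw^Tz+by)/\|v\|\big).$$
Take an independent copy $(u',w')$, and put $U=\langle u,u'\rangle$ and $Y=a^2\langle w,w'\rangle+b^2$. Every $u$ is orthogonal to every $w$. Hence the $k$th terms of the two expansions, which have Hermite degree $2k$, have inner product $(UY)^k$.

For $n$ observations, the projection of $d\mathbb P_1/d\mathbb P_0-1$ onto the polynomials of degree at most $D$ therefore has squared norm
$$\mathcal A=\sum_{1\le k\le D/2}\binom{n+k-1}k\,\mathbb EU^k\,\mathbb EY^k .$$
By the Cauchy–Schwarz inequality, it suffices to show that $\mathcal A\to0$.

The odd moments of $U$ vanish. For even $k\le D$, Khintchine's inequality gives $\|\langle w,w'\rangle\|_{L^k}\le\min(1,\sqrt{k/d})\le\sqrt{q/d}$. So $\mathbb EY^k\le(2b^2)^k$.

Let $O$ count the blocks shared by $u$ and $u'$. Using $(1-x)^{-n}\le e^{2nx}$ for $0\le x\le1/4$, we obtain
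$$\mathcal A\le\mathbb E(1-2b^2U)^{-n}-1\le\mathbb E\big[e^{s_0x_*U}\mathbf 1\{O\ge1\}\big].$$
Given $O$, the variable $s_0mU$ is a sum of $mO$ independent signs. Since $m\log\cosh(x/m)\le\min\{x,x^2/(2m)\}$,
$$\mathbb E(e^{s_0x_*U}\mid O)=\cosh(x_*/m)^{mO}\le e^{\Lambda O}.$$
Finally, $\mathbb P(O=j)\le(s_0^2/M')^j/j!$. Thus $\mathcal A\le\exp(s_0/\sqrt{M'})-1\to0$. □

### 2.5 Proof of Theorem 4

*Proof.* Fix a large integer $h_0$ and a small $\eta>0$. Set
$$h_1=\lfloor\alpha_mh_0\rfloor,\qquad h_2=\lceil2\alpha_sh_0\rceil-1,\qquad h=2h_1+h_2 .$$
Take an $h$-uniform instance of the conjecture, with clique size $k$. After discarding fewer than $h$ vertices, split the rest into $h$ classes of equal size $N$. Then $k\asymp N^{1/2-\eta}$. Put $n=N^{h_0}$ and $m'=N^{h_1}\le m$. We convert the instance into $n$ regression observations in polynomial time.

*From a hypergraph to a matrix.* Keep the indicators of the edges that have one vertex in each class. Arrange them in a matrix with rows indexed by $[N]^{h_2}\times[N]^{h_1}$ and columns indexed by $[N]^{h_1}$.

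Without a clique, the entries are independent fair bits. With a clique, the entries in some submatrix $(S\times U)\times U'$ are set to one. With probability tending to one, every class contains at least $k/(2h)$ clique vertices. In that case $|S|\asymp k^{h_2}$ and $|U|\asymp|U'|\asymp k^{h_1}$.

*From bits to Gaussian entries.* This step follows Ma and Wu (2015). Let $\mu=1/(2\log N)$. Let $f_0$ and $f_\mu$ be the $N(0,1)$ and $N(\mu,1)$ densities conditioned on $[-\log N,\log N]$. For large $N$ we have $f_\mu\le2f_0$.

Replace each one by a draw from $f_\mu$, and each zero by a draw from $2f_0-f_\mu$. A fair bit then has density $f_0$. Up to total variation $o(1)$, the matrix becomes $\mu\mathbf 1_{S\times U}\mathbf 1_{U'}^T$ plus standard Gaussian noise.

Multiply it on the right by an orthogonal matrix whose last column is $\mathbf 1/\sqrt{m'}$. The result is
$$Y=\sqrt{2n}\,uv^T+\text{standard Gaussian noise},\qquad v=(aw,b).$$
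Here $u\propto\mathbf 1_{S\times U}$ and $w\in\mathbb R^{m'-1}$ are unit vectors, and
$$\|v\|^2=\frac{\mu^2|S||U||U'|}{2n},\qquad b^2=\|v\|^2\,\frac{|U'|}{m'}=o(\|v\|^2).$$
The assumption $\alpha_m+\alpha_s\le1$ gives $\|v\|\to0$. Without a clique, $v=0$.

*From a matrix to regression data.* Draw an $n\times m'$ standard Gaussian matrix $X$, with rows $(x_i^T,y_i)$. Since $m'=o(n)$, we have $\|X\|^2\le2n$ with probability tending to one. With an independent standard Gaussian matrix $\Xi$, form
$$X'=\frac{XY^T}{\sqrt{2n}}+\Big(I_n-\frac{XX^T}{2n}\Big)^{1/2}\Xi .$$
Given $X$, this equals $Xvu^T$ plus standard Gaussian noise. Up to total variation $o(1)$, the rows of $(X,X')$ are therefore i.i.d., with
$$x_i'=u\,(aw^Tx_i+by_i)+N(0,I).$$

Place $x_i$ in block 0, and place $x_i'$ in blocks $1,\dots,N^{h_2}$ according to its first index. This is possible because $N^{h_2}=o(M)$. Apply (16), and fill all remaining directions in the range of $P$ with independent standard Gaussian variables. Call the result $z_i$.

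Without a clique, the data have law $\mathbb P_0$. With a clique, they follow a Gaussian model with $\|\Sigma-P\|\to0$. The variable $u^Tx_i'-aw^Tx_i$ equals $by_i$ plus independent $N(0,1)$ noise, and the remaining covariate directions are independent of both. Hence
$$\beta^*=\frac{b(u-aw)}{1+b^2},\qquad\sigma^2=\frac1{1+b^2}.$$
There are $2(|S|+1)=o(s)$ nonzero groups, so the model is regular. Furthermore,
$$\frac{n\|\beta_{G_1}^*\|^2}{\sigma^2\sqrt m}\asymp\frac{\mu^4k^{2h_2+5h_1}}{n\,m'\sqrt m}.$$
As $h_0\to\infty$ and $\eta\to0$, the exponent of $n$ on the right tends to $\alpha_m+2\alpha_s-1$. For suitable fixed $h_0$ and $\eta$, it exceeds $\alpha'$. A test with the stated level and power would then detect the clique, contrary to the conjecture. □

### 2.6 Computation complexity

We count real arithmetic operations, allow sampling from explicit densities, and treat convex programs as solved to numerical precision.

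- Step 1 consists of semidefinite programs with $O(M^{2t}+n)$ constraints of polynomial size. They are strictly feasible on the event of Lemma 1.
- Step 2 consists of two second-order cone programs.
- Step 3 makes $\lceil\log_2n\rceil$ calls to $\mathrm{Sel}$, each examining at most $M^t$ sets.
- Step 4 visits at most $2(2M^t)^R$ nodes and calls $\mathrm{Sel}$ at most once at each.

The quantile $c_\alpha$ can be simulated. For fixed $R$, the total cost is $M^{O(t)}\mathrm{poly}(n,p)$.

## 3 Additional Table

Table 1: Sample sizes for testing one group when $d=m\ge L\asymp\log M$. Running times omit polynomial factors. The lower bounds hold under the hypotheses of their theorems.

| Result | Errors | Budget | Sample size |
|---|---|---|---|
| Mitra and Zhang (2016) | Gaussian | one-step correction | $n\gg s^2m^2$ suffices |
| Theorem 2, $t=1$ | (C2) | polynomial time | $n\gg s^2m\sqrt L$ suffices |
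| Theorem 2, $t\le\min(s,m/L)$ | (C2) | time $M^{O(t)}$ | $n\gg s^2m\sqrt{L/t}$ suffices |
| Theorem 3, $t\le m/L$ | Gaussian | degree $tL$ | $n\gtrsim s^2m\sqrt{L/t}$ is necessary |
| Theorem 4 (conditional) | Gaussian | polynomial time | $n\ge(s^2m)^{1-o(1)}$ is necessary |

## References

Bellec, P. C. and Zhang, C.-H. (2023), "Debiasing convex regularized estimators and interval estimation in linear models," *The Annals of Statistics*, 51, 391–436.

Blumensath, T. and Davies, M. E. (2009), "Iterative hard thresholding for compressed sensing," *Applied and Computational Harmonic Analysis*, 27, 265–274.

Bunea, F., Lederer, J., and She, Y. (2014), "The group square-root lasso: Theoretical properties and fast algorithms," *IEEE Transactions on Information Theory*, 60, 1313–1325.

Cai, T. T. and Guo, Z. (2017), "Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity," *The Annals of Statistics*, 45, 615–646.

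Cai, T. T., Zhang, A. R., and Zhou, Y. (2022), "Sparse group lasso: Optimal sample complexity, convergence rate, and statistical inference," *IEEE Transactions on Information Theory*, 68, 5975–6002.

Carbery, A. and Wright, J. (2001), "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Mathematical Research Letters*, 8, 233–248.

Chen, S. X. and Qin, Y.-L. (2010), "A two-sample test for high-dimensional data with applications to gene-set testing," *The Annals of Statistics*, 38, 808–835.

Collier, O. and Dalalyan, A. S. (2019), "Multidimensional linear functional estimation in sparse Gaussian models and robust estimation of the mean," *Electronic Journal of Statistics*, 13; arXiv:1712.05495.

Ding, Y., Kunisky, D., Wein, A. S., and Bandeira, A. S. (2019), "Subexponential-time algorithms for sparse PCA," arXiv:1907.11635.

Hsu, D., Kakade, S. M., and Zhang, T. (2012), "A tail inequality for quadratic forms of subgaussian random vectors," *Electronic Communications in Probability*, 17, no. 52.

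Javanmard, A. and Montanari, A. (2014), "Confidence intervals and hypothesis testing for high-dimensional regression," *The Journal of Machine Learning Research*, 15, 2869–2909.

Kunisky, D., Wein, A. S., and Bandeira, A. S. (2019), "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636.

Lee, S. and Jung, S. (n.d.), "Supplementary material for debiased group lasso for multiple compositional data," Seoul National University.

Luo, Y. and Zhang, A. R. (2022), "Tensor clustering with planted structures: Statistical optimality and computational limits," *The Annals of Statistics*, 50, 584–613.

Ma, Z. and Wu, Y. (2015), "Computational barriers in minimax submatrix detection," *The Annals of Statistics*, 43, 1089–1116.

Mao, S. (2026), "The polynomial-time low-degree conjecture is false," arXiv:2607.20318.

Mitra, R. and Zhang, C.-H. (2016), "The benefit of group sparsity in group inference with de-biased scaled group Lasso," *Electronic Journal of Statistics*, 10, 1829–1873.

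Shi, P., Zhang, A., and Li, H. (2016), "Regression analysis for microbiome compositional data," *The Annals of Applied Statistics*, 10, 1019–1040.

White, H. (1980), "A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity," *Econometrica*, 48, 817–838.

Xie, J. and Huang, D. (2026), "Linear functional testing with general loadings in sparse regression: Separation rates and computational barriers," arXiv:2605.21360.

Zhang, C.-H. and Zhang, S. S. (2014), "Confidence intervals for low dimensional parameters in high dimensional linear models," *Journal of the Royal Statistical Society: Series B*, 76, 217–242.
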